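# A Busemann theorem for S-shaped losses, with global guarantees for Barron M-locations under symmetric log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing an M-location of the loss distribution is a bi-level problem with no evident convexity, and threshold risks were designed to avoid it. We show that in linear regression with symmetric log-concave data it can be solved globally, even when the linear model is wrong. This holds for the absolute and squared losses and every convex Barron dispersion. The main tool is a theorem of Busemann type. Let $Z$ be symmetric and log-concave, or more generally $(-1/3)$-concave. Then $v\mapsto\mathbf E\,\phi(\langle v,Z\rangle)$ is quasi-convex for every even loss $\phi$ that, on the positive half-line, is non-decreasing and first convex, then concave. This contains the convexity theorems for symmetric bodies of Busemann, Meyer–Reisner and Berck, and it fails for general monotone losses. For the M-locations above, we deduce that stochastic gradient descent with bisection approaches the global minimum on a compact convex set at the rate $\widetilde{\mathcal O}(n^{-1/2})$.

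## 1 Introduction

When does a robust notion of performance lead to a learning problem that we can solve? The expected loss inherits convexity from the loss, but it is sensitive to long tails. A natural alternative is an *M-location* of the random loss $\mathsf L(h)$,

$$\mathrm M(h)\in\arg\min_{\theta\in\mathbb R}\mathbf E\,\rho(\mathsf L(h)-\theta),\tag{1}$$

where the dispersion function $\rho$ controls sensitivity to both tails. Holland [1] starts from this criterion, notes that minimizing it over $h$ is a difficult bi-level problem, and replaces it by the *minimal threshold risk* (T-risk)

$$\min_{\theta\in\mathbb R}\,[\eta\theta+\mathbf E\,\rho(\mathsf L(h)-\theta)].\tag{2}$$

The optimization guarantees obtained there concern stationary points of T-risks. Global minimization of (1) is left open.

The difficulty appears in the sublevel sets. For convex $\rho$, the condition $\mathrm M(h)\le\theta$ reads $\mathbf E\,\rho'(\mathsf L(h)-\theta)\le0$. Robustness requires $\rho'$ to flatten, so this constrains the average of a non-convex loss. Minimizing such averages is NP-hard in general [18].

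We show that for a broad nonparametric class of symmetric regression data, these sublevel sets are convex. Our contributions are as follows.

- Under symmetric $(-1/3)$-concave data, every even regression loss with a non-negative unimodal influence function on $(0,\infty)$ has a quasi-convex risk (Theorem 2). The result extends to certain scale mixtures with any tail index.
- Under symmetric log-concave data, M-locations of the absolute and squared losses are quasi-convex for every convex Barron dispersion. Most cases extend to $(-1/3)$-concave data (Theorem 3). Counterexamples show that quasi-convexity can fail without unimodality or symmetry, and that it can fail for the T-risk (Proposition 4).
- For these M-locations, when the data have a density, gradients control global suboptimality up to an absolute constant (Theorem 6). On a compact convex set, a one-pass stochastic algorithm has expected excess M-location $\widetilde{\mathcal O}(n^{-1/2})$ (Theorem 7).

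Notation and earlier work are covered in §2. The structural results are in §3, and their consequences for learning are in §4. All proofs are in the appendix.

## 2 Background

### 2.1 Notation

**Data and losses.** The data are $Z=(X,Y)\in\mathbb R^d\times\mathbb R$. Writing $v_h=(-h,1)$, the residual of $h\in\mathbb R^d$ is $\langle v_h,Z\rangle$. The base loss is

$$\mathsf L(h)=|\langle v_h,Z\rangle|^p/p,\qquad p\in\{1,2\}.$$

We regard each criterion as a function of $v\in\mathbb R^{d+1}$ or of $h$, as convenient. A function is *quasi-convex* if its sublevel sets are convex. Quasi-convexity in $v$ implies quasi-convexity in $h$.

**Distributions.** A probability measure $\mu$ is *$\kappa$-concave* if

$$\mu((1-t)A+tB)\ge\big((1-t)\mu(A)^\kappa+t\mu(B)^\kappa\big)^{1/\kappa}$$

for all $t\in(0,1)$ and all compact sets $A,B$ of positive measure. The limiting case $\kappa=0$ is log-concavity. These classes are closed under linear maps and conditioning on convex sets, and each such measure has a density on the affine span of its support [10].

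We call $Z$ *regular* if $Z$ and $-Z$ have the same law and this law is $(-1/3)$-concave. For a density $f$ on $\mathbb R^n$, this means that $f$ is even and $f^{-1/(n+3)}$ is convex [10]. Examples include every symmetric log-concave law and centered Student laws with at least three degrees of freedom. No linear model is assumed: $\mathbf E[Y\mid X]$ may be non-linear, and the noise may depend on $X$.

**Dispersions.** The Barron class [4] is

$$\rho(x;\alpha)=\frac{2-\alpha}{\alpha}\left[\Big(1+\frac{x^2}{2-\alpha}\Big)^{\alpha/2}-1\right],\qquad-\infty\le\alpha\le2,$$

with limits taken at $\alpha\in\{-\infty,0,2\}$. It is convex exactly when $\alpha\ge1$. For $\alpha\in[1,2]$ and a scale $\sigma>0$, we use the normalized derivative

$$\psi(x)=\sigma\rho'(x/\sigma;\alpha).\tag{3}$$

Then $\psi$ is odd, $0<\psi'\le1$, and $\psi'(x)$ is non-increasing in $|x|$.

### 2.2 Review of key convexity theorems

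**Sections and quantiles.** Let $Z$ be uniform on a symmetric convex body. Busemann [5] proved that the reciprocal of the density of $\langle v,Z\rangle$ at zero is a norm in $v$. Ball [6] extended this to even log-concave densities. Meyer and Reisner [7], and independently Ball, proved that the quantiles of $|\langle v,Z\rangle|$ are norms for symmetric bodies. Bobkov [9] extended the quantile theorem to symmetric $\kappa$-concave laws with $\kappa\ge-1$. See [14] for a statistical account.

**Powers.** Berck [8] proved that $(\mathbf E|\langle v,Z\rangle|^s)^{1/s}$ is a norm for symmetric convex bodies when $-1<s<1$ and $s\ne0$. Bodies defined using more general functions in place of powers are known as Orlicz intersection bodies [13].

**Key differences.** Suppose $Z$ is log-concave and $\sup\phi-\phi$ is an integrable log-concave function. Quasi-convexity of $\mathbf E\,\phi(\langle v,Z\rangle)$ then follows from Ball's theorem by adjoining an independent coordinate. This familiar device covers the Tukey and Welsch losses. It does not cover the Cauchy loss, any Barron loss with finite $\alpha<1$, or the equations defining Barron M-locations. Our theorem needs neither a log-concave kernel nor homogeneity. For quantiles alone, Bobkov's range of $\kappa$ is wider than ours.

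### 2.3 Closely related work

The criteria (1)–(2) are studied in [1, 2] and surveyed in [3]. Benign landscapes for non-convex robust regression are known under linear models with additive noise [15, 16, 17]. In our setting there need not be a true parameter, and different criteria can have different minimizers.

Our proof uses the localization method of Lovász and Simonovits [11], in the form given by Fradelizi and Guédon [12]. The new ingredients are its application to the second variation of the risk on a half-plane, and the one-dimensional inequality that results (Lemma 8). The passage from gradient inequalities to convergence rates follows the standard analysis of quasar-convex functions [19, 20].

## 3 Quasi-convex risks

### 3.1 S-shaped losses

**Definition 1.** An even function $\phi:\mathbb R\to\mathbb R$ is *S-shaped* if it is non-decreasing on $[0,\infty)$ and, for some $m\in[0,\infty]$, convex on $[0,m)$ and concave on $(m,\infty)$. A jump at $m$ is allowed.

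For differentiable $\phi$, this says that the influence function $\phi'$ is non-negative and unimodal on $(0,\infty)$. The class contains the whole Barron family, as well as the Tukey, Hampel and truncated quadratic losses.

**Theorem 2 (Busemann theorem for S-shaped losses).** *Let $Z$ be regular and let $\phi$ be S-shaped. Then*

$$F(v)=\mathbf E\,\phi(\langle v,Z\rangle)\in(-\infty,\infty]$$

*is quasi-convex. The same holds with $Z$ replaced by $SZ$, where $S>0$ is independent of $Z$ and $\log S$ has a log-concave law.*

The choice $\phi(r)=\mathbf 1\{|r|>t\}$ gives the Meyer–Reisner theorem, and letting $t\to0$ gives the theorem of Busemann and Ball. The losses $|r|^s$ for $0<s<1$, and $-\max(|r|,\varepsilon)^s$ for $-1<s<0$ with $\varepsilon\to0$, give Berck's theorem. The factor $S$ may be log-normal, or Pareto with any index, so the second assertion allows data with no mean.

Two further consequences are immediate. First, for $c>\phi(0)$, the M-scale $\inf\{t>0:F(v/t)\le c\}$ is the gauge of a convex set. The population objective of S-estimation [22] is therefore convex in $h$. Second, if $Z$ is any log-concave vector and $Z'$ is an independent copy, then $Z-Z'$ is regular. Criteria based on pairwise differences of residuals thus need no symmetry assumption on log-concave data.

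### 3.2 M-locations

Let $\psi$ be a positive multiple of the derivative of a convex dispersion. We assume that $\psi$ is continuous, takes both signs, and grows at most linearly. The smallest M-location is

$$\mathrm M(h)=\inf\{\theta:F_\theta(h)\le0\},\qquad F_\theta(h)=\mathbf E\,\psi(\mathsf L(h)-\theta).\tag{4}$$

Under (3), it is the only one.

**Theorem 3 (M-locations are quasi-convex).** *Let $Z$ be regular. Then $\mathrm M$, and $F_\theta$ for every $\theta\ge0$, are quasi-convex in each of the following cases.*

*(a) $p=1$, and $\psi$ is convex to the left of some point and concave to its right. This includes (3) for every $\alpha\in[1,2]$ and $\sigma>0$.*

*(b) $p=2$, and $\psi$ is given by (3) with $\alpha\in[1,3/2]$ and any $\sigma>0$.*

*(c) $p=2$, $Z$ is log-concave, and $\psi$ is given by (3) with any $\alpha\in[1,2]$ and $\sigma>0$.*

Case (a) includes Huber locations and expectiles. It also includes the optimal threshold in (2) for Barron dispersions, whenever that threshold exists and $\alpha\ge1$, because $\eta$ only shifts $\psi$ by a constant.

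### 3.3 Sensitivity to the assumptions

Every monotone loss is a mixture of steps, and Theorem 2 applies to each step. One might therefore expect it to hold for all monotone losses. It does not.

**Proposition 4 (Counterexamples).** *Each of the following occurs with $d=1$.*

*(a) For some symmetric log-concave $Z$, a non-decreasing function of the absolute residual with two steps has a risk that is not quasi-convex. For the same $Z$, some convex dispersion gives an M-location of the absolute loss that is not quasi-convex.*

*(b) For some log-concave $Z$ that is not symmetric, an S-shaped loss has a risk that is not quasi-convex.*

*(c) Let $Z$ be uniform on $\{|x|+|y|\le1\}$, and take $p=1$, $\rho(x)=x^2/2$ and $0<\eta<1/12$. Then the T-risk (2) has a strict local maximum at $h=0$.*

In (c), the M-location is convex and is minimized at $h=0$. Passing from (1) to (2) can thus destroy a benign landscape.

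## 4 Learning algorithm analysis

### 4.1 Gradients and global optimality

A quasi-convex function can have stationary points that are not minimizers. Our risks are quasi-convex in the whole vector $v$, including its last coordinate, and growth along rays then rules such points out.

**Corollary 5.** *Let $Z$ be regular, and let $\phi$ be S-shaped with a bounded continuous derivative. Let $\mathcal H\subset\mathbb R^d$ be convex. Suppose $h\in\mathcal H$ satisfies $\langle\nabla F(h),h'-h\rangle\ge0$ for all $h'\in\mathcal H$, and its residual $r$ satisfies $\mathbf E[r\phi'(r)]>0$. Then $h$ minimizes $F$ on $\mathcal H$.*

For Barron losses with $\alpha\le1$, the last condition fails only when $r=0$ almost surely, in which case $h$ is already optimal.

For M-locations we have a uniform quantitative statement.

**Theorem 6 (Gradient domination).** *There is an absolute constant $C$ with the following property. Let $\psi$ be given by (3), assume one of the cases of Theorem 3, and let $Z$ have a density. Then $\mathrm M$ is continuously differentiable on $\mathbb R^d$, and*

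$$\mathrm M(h)-\mathrm M(h')\le C\,\langle\nabla\mathrm M(h),h-h'\rangle\qquad\text{whenever }\mathrm M(h')\le\mathrm M(h).$$

*In particular, every stationary point on a convex set is a global minimizer on that set.*

The constant does not depend on the dimension, the distribution, $\alpha$ or $\sigma$.

### 4.2 M-locations and stochastic gradients

We keep the assumptions of Theorem 6, and let $\mathcal H$ be compact and convex with diameter $\Delta$. Choose $K,\Gamma,\Gamma_0$ so that, for all $h\in\mathcal H$ and $\theta\in[0,K]$, writing $\mathsf L=\mathsf L(h)$,

$$\mathbf E\mathsf L\le K/4,\qquad\mathbf E[\mathsf L\,\mathbf 1\{\mathsf L>K\}]\le\mathbf E\mathsf L/2,\tag{5}$$

$$\mathbf E\|\psi'(\mathsf L-\theta)\nabla\mathsf L\|^2\le\Gamma^2,\qquad\mathbf E\,\psi(\mathsf L-\theta)^2\le\Gamma_0^2.\tag{6}$$

Such constants always exist. By Lemma 12, $K$ can be an absolute multiple of $\max_{\mathcal H}\mathbf E\mathsf L$, and $Z$ has finite second moments. In cases (a) and (b), the stochastic gradient is bounded by a multiple of $\|X\|$, and $\psi(\mathsf L-\theta)$ grows at most linearly in the residual. In case (c), all moments are finite.

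The algorithm starts with the interval $[0,K]$ and runs $J$ rounds. Round $j$ proceeds as follows.

1. Let $\theta_j$ be the midpoint of the current interval.
2. From any $h_1\in\mathcal H$, take $T$ projected steps using fresh independent losses:
$$h_{t+1}=\Pi_{\mathcal H}\Big(h_t-\frac{\Delta}{\Gamma\sqrt T}\,\psi'(\mathsf L_t(h_t)-\theta_j)\,\nabla\mathsf L_t(h_t)\Big).$$
3. Compute $\widehat F_j=T^{-1}\sum_{t=1}^T\psi(\mathsf L_t(h_t)-\theta_j)$. Keep the lower half of the interval if $\widehat F_j\le0$, and the upper half otherwise.

The output $\widehat h$ is drawn uniformly from the iterates $h_1,\dots,h_T$ of the last round. Note that step 2 weights each gradient by $\rho''$, whereas T-risk updates use $\rho'$.

**Theorem 7 (Global convergence).** *In this setting, with $\lambda=\psi'(K)$,*

$$\mathbf E\,\mathrm M(\widehat h)-\min_{\mathcal H}\mathrm M\le\frac{2K}{\lambda2^J}+\frac{4J}{\lambda^2\sqrt T}\Big(\frac{6\Delta\Gamma}{\lambda^2}+\Gamma_0\Big).$$

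With $J=\lceil\log_2T\rceil$ and $n=JT$ samples, the bound is $\mathcal O(n^{-1/2}\log^{3/2}n)$. Each sample is used once, and the dimension enters only through the displayed constants.

**Limitations.** Regularity is an assumption on the joint law of $(X,Y)$, and it excludes adversarial contamination. The quasi-convexity statements concern population risks; the empirical risks need not be quasi-convex. We do not claim that the exponent $-1/3$ is optimal. Unlike Theorem 6, the bound in Theorem 7 deteriorates polynomially as $\sigma/K\to0$. We also leave open whether T-risks of the squared loss are quasi-convex under symmetric log-concave data.

## A Appendix summary

- §B.1: the one-dimensional inequality.
- §B.2: quasi-convexity (Theorems 2 and 3).
- §B.3: counterexamples (Proposition 4).
- §B.4: learning guarantees (Corollary 5, Theorems 6 and 7).
- §C: the localization theorem and two elementary facts.

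## B Detailed proofs

### B.1 The one-dimensional inequality

Call $\phi$ *smooth* if it is even and $C^2$, and $w=\phi'$ is positive on $(0,\infty)$. For a point $a>0$, consider three conditions:

- (i) $w(x)\le w(a)$ for $0\le x\le a$;
- (ii) $w(y)\le w(a)$ for $y\ge a$;
- (iii) $\int_0^aw\le2a\,w(a)$, and $w(y)\le(y/a)\,w(a)$ for $y\ge a$.

If $w$ is unimodal, every point satisfies (i) or (ii). Condition (iii) is needed only for Theorem 3(c).

**Lemma 8.** *Let $\phi$ be smooth and let $a,b>0$. Let $u\not\equiv0$ be affine and non-negative on $[-b,a]$. Assume one of the following.*

- *$\omega=\ell^{-4}$, where $\ell$ is affine and positive on $[-b,a]$, and every positive point satisfies (i) or (ii).*
- *$\omega=e^{\ell}$, where $\ell$ is affine, and every positive point satisfies (i), (ii) or (iii).*

*Then*

$$\int_{-b}^a\phi'\,u\,\omega=0\quad\Longrightarrow\quad\int_{-b}^a\phi''\,u^2\,\omega\ge0.$$

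*Proof.* The hypotheses are invariant under reflecting and rescaling the variable, and under multiplying $u$ or $\omega$ by a positive constant. We may therefore take $u(x)=1+kx$, and take $\omega(x)$ to be $1$, $(1-x)^{-4}$ with $a<1$, or $e^x$.

Put $P=u\omega$, $W=u^2\omega$ and $Q=\int_{-b}^a\phi'W'$. Integration by parts gives

$$\int_{-b}^a\phi''W=w(a)W(a)+w(b)W(-b)-Q.$$

It suffices to prove that $Q\le w(a)W(a)$.

For the three weights, $W'/P$ equals, respectively,

$$2k,\qquad2k+4+4(1+k)\frac{x}{1-x},\qquad2k+1+kx.$$

Constant terms contribute nothing to $Q$, because $\int\phi'P=0$. Also $x\phi'(x)\ge0$. Hence $Q\le0$, except possibly for the power weight with $k>-1$ and the exponential weight with $k>0$.

In these two remaining cases, $P$ and $W$ are increasing. For the power weight, this follows by writing

$$P=\frac{1+kx}{1-x}\,(1-x)^{-3},\qquad W=\Big(\frac{1+kx}{1-x}\Big)^2(1-x)^{-2},\tag{7}$$

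since the fraction is non-negative and increasing. The condition $\int\phi'P=0$ then forces $a\le b$, and becomes

$$\int_0^aw(x)\,[P(x)-P(-x)]\,dx=\int_a^bw(y)P(-y)\,dy.\tag{8}$$

If $a$ satisfies (i), then $Q\le\int_0^awW'\le w(a)W(a)$, and we are done. It remains to treat (ii) and (iii).

*Power weight, condition (ii).* Put $A=a/(1-a)$ and $\bar k=1+k>0$. For $0\le x\le a$, let $z=(1+x)/(1-x)$. By (7), $P(x)\ge z^3P(-x)$. Therefore

$$P(x)-P(-x)\ge3(z-1)P(-x)\ge3\Big(\frac x{1-x}+\frac x{1+x}\Big)P(-x).$$

It follows that

$$\frac x{1-x}P(x)+\frac x{1+x}P(-x)\le\Big(A+\frac13\Big)[P(x)-P(-x)].$$

Using this on $[-a,a]$, then (8), and then (ii), we obtain

$$Q=4\bar k\int_{-b}^a\frac{|x|\,w(|x|)}{1-x}P(x)\,dx\le4\bar k\,w(a)\int_a^b\Big(A+\frac13+\frac y{1+y}\Big)P(-y)\,dy.$$

Substitute $s=y/(1+y)$. Then $P(-y)\,dy=(1-\bar ks)(1-s)\,ds$, and both factors are non-negative on the range of integration. Since $(A+\frac13+s)(1-s)\le A+\frac49$,

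$$Q\le4w(a)\Big(A+\frac49\Big)\int_0^{1/\bar k}\bar k(1-\bar ks)\,ds=w(a)\Big(2A+\frac89\Big).$$

By (7), $W(a)\ge(1-a)^{-2}=(1+A)^2\ge1+2A$. This proves the claim for the power weight.

*Exponential weight, condition (ii) or (iii).* Here $W'=W+2kP$. If (iii) holds and $a\le1/2$, then

$$Q=\int_{-b}^a\phi'W\le W(a)\int_0^aw\le w(a)W(a).$$

In every other case, for $y\ge a$ and $s=a+y$, we have

$$(1+s)e^{-s}w(y)\le2w(a).\tag{9}$$

Under (ii) this is immediate. Under (iii) with $a>1/2$, it follows from $w(y)\le2s\,w(a)$ and $s(1+s)\le e^s$.

For $0\le x\le a$, we have $P(x)\ge e^{2x}P(-x)\ge(1+2x)P(-x)$. Hence

$$x[P(x)+P(-x)]\le(1+a)[P(x)-P(-x)].$$

Now (8), (9) and $b\le1/k$ give

$$\begin{aligned}Q=k\int_{-b}^a|x|\,w(|x|)P(x)\,dx&\le k\int_a^b(1+a+y)\,w(y)(1-ky)e^{-y}\,dy\\&\le2w(a)e^a\int_0^{1/k}k(1-ky)\,dy\\&=w(a)e^a\le w(a)W(a).\end{aligned}$$

This completes the proof. ∎

### B.2 Quasi-convexity

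**Lemma 9.** *Let $\phi$ be smooth, and let $Z$ be regular with a compactly supported density. Suppose that every positive point satisfies (i) or (ii). Alternatively, suppose that $Z$ is log-concave and every positive point satisfies (i), (ii) or (iii). Then $F$ is quasi-convex.*

*Proof.* The function $F$ is $C^2$. We first show that

$$\langle\nabla F(v),\tau\rangle=0\quad\Longrightarrow\quad\nabla^2F(v)[\tau,\tau]\ge0.\tag{10}$$

*Restriction to a half-plane.* Let $\tau\ne0$, and put $(r,u)=(\langle v,Z\rangle,\langle\tau,Z\rangle)$. The two quantities in (10) are the expectations of

$$g_1(r,u)=\phi'(r)u,\qquad g_2(r,u)=\phi''(r)u^2.$$

Both functions are invariant under $(r,u)\mapsto(-r,-u)$. By symmetry, we may replace the law of $(r,u)$ by its conditional law $\mu$ given $u\ge0$. This law is $\kappa$-concave, with $\kappa=-1/3$ under the first hypothesis and $\kappa=0$ under the second. It is supported in a compact convex subset $D$ of the closed upper half-plane.

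*Segments.* Let $\nu$ be a $\kappa$-affine measure on a segment in $D$, in the sense of Lemma 10, with $\int g_1\,d\nu=0$. We claim that $\int g_2\,d\nu\ge0$.

This is clear if $u$ vanishes on the whole segment. Otherwise $u>0$ in its interior. If $r$ is constant on the segment, then $r=0$, and the claim follows from $\phi''(0)\ge0$. If $r$ is not constant, it must take both signs. Parametrizing the segment by $r$ then gives exactly the setting of Lemma 8.

*Localization.* Suppose that $\int g_1\,d\mu=0$ but $\int g_2\,d\mu=-\varepsilon<0$. For each integer $j\ge1$, minimize $\int(g_2+jg_1)\,d\nu$ over the $\kappa$-concave probability measures on $D$ with $\int g_1\,d\nu\ge0$. The minimum is at most $-\varepsilon$. By Lemma 10 and the preceding claim, it is attained by a point mass at some $z_j\in D$. Thus

$$g_1(z_j)\ge0,\qquad g_2(z_j)+jg_1(z_j)\le-\varepsilon.$$

Any limit point of $(z_j)$ has $g_1=0$ and $g_2\le-\varepsilon$. But $g_1=0$ forces $r=0$ or $u=0$, and in either case $g_2\ge0$. This contradiction proves (10).

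*Sublevel sets.* For $v\ne0$, the map $t\mapsto F(tv)$ has positive derivative on $(0,\infty)$, and increases from $\phi(0)$ to $\sup\phi$. Fix $c$ strictly between these values. Define $N(v)>0$ by $F(v/N(v))=c$, and set $N(0)=0$. Then $N$ is even and positively homogeneous. By the implicit function theorem, it is $C^2$ away from zero.

At a point with $N(v)=1$, for $\tau\perp\nabla F(v)$, differentiating the defining equation twice gives

$$\nabla^2N(v)[\tau,\tau]=\frac{\nabla^2F(v)[\tau,\tau]}{\langle\nabla F(v),v\rangle}\ge0.$$

Homogeneity gives $\nabla^2N(v)\,v=0$. Since $v$ and these directions $\tau$ span the space, $\nabla^2N$ is positive semidefinite. Thus $N$ is convex on lines that miss the origin, and by homogeneity also on lines through it. Hence $\{F\le c\}=\{N\le1\}$ is convex. Every other sublevel set is empty, $\{0\}$, or the whole space. ∎

*Proof of Theorem 2.* We may assume that $\phi(0)=0$. Restricting to the linear span of the support, we may also assume that $Z$ has a density. We will use that quasi-convexity is preserved under pointwise limits.

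*Truncation.* Conditioning $Z$ on a centered ball, and $\log S$ on a bounded interval, preserves the hypotheses. By monotone convergence, it suffices to treat bounded $Z$ and bounded $\log S$.

*Smoothing.* Interpolate $\phi$ linearly on the grid $n^{-1}\mathbb Z$. The slopes on $[0,\infty)$ form a non-negative unimodal sequence. Add $1/n$ to each of them, and extend the resulting step function to an odd function. Convolve it with a smooth even probability kernel that is positive near zero and supported in $(-1/(4n),1/(4n))$.

The result $w_n$ rises from zero to the first step and interpolates monotonically between consecutive steps. It is therefore positive and unimodal on $(0,\infty)$. The smooth losses $\phi_n(r)=\int_0^rw_n$ are locally uniformly bounded, and converge to $\phi$ at its continuity points. For $v\ne0$, the residual has no atoms, so the corresponding risks converge to $F(v)$. At $v=0$ they all vanish. It therefore suffices to treat smooth $\phi$ with unimodal $w$. For constant $S$, this is Lemma 9.

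*Scale mixtures.* Let $\gamma$ be the density of $\log S$. The loss $\bar\phi(r)=\mathbf E\,\phi(Sr)$ is smooth, and

$$\bar\phi'(e^x)=\int w(e^{x+y})\,e^y\gamma(y)\,dy.$$

The derivative of $x\mapsto w(e^x)$ changes sign at most once, from positive to negative. Convolution with a log-concave kernel preserves this property [21], and $e^y\gamma(y)$ is log-concave. Thus $\bar\phi'$ is unimodal, and Lemma 9 applies to $\bar\phi$ and $Z$. ∎

*Proof of Theorem 3.* By continuity and monotonicity in $\theta$, we have $\{\mathrm M\le\theta\}=\{F_\theta\le0\}$.

(a) For every real $\theta$, the function $\psi(|r|-\theta)$ is S-shaped, so Theorem 2 applies.

In (b) and (c), the sublevel set is empty when $\theta<0$, so let $\theta\ge0$. The case $\alpha=2$ is convex, so let $\alpha<2$. The loss $\phi(r)=\psi(r^2/2-\theta)$ is smooth, with $w(r)=r\psi'(r^2/2-\theta)$. Put

$$q=\alpha-1,\qquad c=\sigma\sqrt{2-\alpha},\qquad x=(r^2/2-\theta)/c,\qquad t=\theta/c.$$

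Then $\psi(cx)=c\Psi(x)$, where

$$\Psi(x)=x(1+x^2)^{(q-1)/2},\qquad\Psi'(x)=(1+qx^2)(1+x^2)^{(q-3)/2},$$

$$-\frac{\Psi''(x)}{\Psi'(x)}=\frac{(1-q)x(3+qx^2)}{(1+x^2)(1+qx^2)}.$$

The function $w$ is proportional to $\sqrt{t+x}\,\Psi'(x)$, so it is increasing while $x\le0$.

(b) For $x>0$, the sign of $w'$ is the sign of

$$1-6(1-q)tx-(5-7q)x^2-2q(1-q)tx^3-q(1-2q)x^4.$$

When $0\le q\le1/2$, this polynomial is decreasing on $(0,\infty)$. Hence $w$ is unimodal, and Theorem 2 applies.

(c) It remains to treat $q>1/2$. A point $r=a$ with $x\le0$ satisfies (i). We show that a point with $x>0$ satisfies (iii).

The ratio $w(y)/y$ is non-increasing for $y\ge a$, which is the second half of (iii). For the first half, note that $\Psi(x)\le x\Psi'(x)/q\le2x\Psi'(x)$. Concavity on $[0,\infty)$ gives $\Psi(t)\le\Psi(x)+(t-x)\Psi'(x)$. Therefore

$$\int_0^aw=c[\Psi(x)+\Psi(t)]\le c(3x+t)\Psi'(x)\le4c(x+t)\Psi'(x)=2a\,w(a).$$

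Lemma 9 now applies, after truncating $Z$ as in the proof of Theorem 2. ∎

### B.3 Counterexamples

*Proof of Proposition 4.* (a) For small $t>0$, let $(r,y)$ have density

$$f(r,y)\propto\exp\big(-t(y+r/2)^2/2\big)\,\mathbf 1\{|y|\le1,\ |8r-y|\le7/2\}.$$

This density is even and log-concave. Put $u=y-r$ and $(X,Y)=(-u,r)$, so that the residual is $r+hu$. Define

$$A(r)=\int(y-r)f\,dy,\qquad B(r)=\int(y-r)^2f\,dy.$$

The sections at $r_1=1/4$ and $r_2=1/2$ are $[-1,1]$ and $[1/2,1]$. For small $t$, we thus have $A(r_1)<0<A(r_2)$. Consider the two-step risk

$$F(h)=\sum_{i=1}^2\frac{\mathbf P\{|r+hu|>r_i\}}{|A(r_i)|}.$$

Neither section meets a vertex of the support, so $\mathbf P\{r+hu>s\}$ is smooth in $(h,s)$ near $(0,r_i)$. Its first two $h$-derivatives at $h=0$ are $A(s)$ and $-B'(s)$, as one sees by integrating against a test function in $s$. By symmetry,

$$F'(0)=0,\qquad F''(0)=-2\sum_i\frac{B'(r_i)}{|A(r_i)|}.$$

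At both sections,

$$B'=-2A-\frac t2\int(y-r)^2(y+r/2)f\,dy.$$

There is no boundary term, because $y-r$ vanishes at the only moving endpoint. The terms $-2A$ cancel in the sum. At $t=0$, up to the common normalizing constant, the values of $A$ are $-1/2$ and $1/8$, and those of the last integral are $-15/64$ and $3/64$. Hence

$$F''(0)=-2\Big(\frac{15}{64}-\frac{12}{64}\Big)t+\mathcal O(t^2)<0.$$

So $F$ has a strict local maximum at zero.

Choose $h$ and $c$ with $\max\{F(h),F(-h)\}<c<F(0)$. These inequalities persist when the two steps are replaced by sufficiently steep continuous ramps. Call the resulting loss $\phi$, and set $\psi(x)=\phi(\max\{x,0\})-c$. This is the derivative of a convex dispersion, and its sublevel set $\{\mathrm M\le0\}$ contains $\pm h$ but not $0$.

(b) Let $Y=1$, let $X$ be uniform on $[-1,1]$, and let $\phi(r)=\mathbf 1\{|r|>1/2\}$. Then $F(0)=1$ and $F(\pm1)=3/4$.

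(c) The residual has the law of $\frac{1-h}2U_1+\frac{1+h}2U_2$, where $U_1,U_2$ are independent and uniform on $[-1,1]$. For $|h|\le1$, direct integration gives

$$\mathbf E\mathsf L=\frac13+\frac{h^2}{3(1+|h|)},\qquad\mathbf E\mathsf L^2=\frac{1+h^2}6.$$

The T-risk equals $\eta\mathbf E\mathsf L+\operatorname{var}(\mathsf L)/2-\eta^2/2$. This is a constant plus $(\eta/3-1/36)h^2+\mathcal O(|h|^3)$. ∎

### B.4 Learning guarantees

*Proof of Corollary 5.* Suppose $F(h')<F(h)$ for some $h'\in\mathcal H$. By continuity, $F(tv_{h'})\le F(v_h)$ for some $t>1$. Theorem 2 and Lemma 11 give

$$\langle\nabla F(h),h-h'\rangle\ge(1-1/t)\,\mathbf E[r\phi'(r)]>0,$$

which contradicts stationarity. ∎

*Proof of Theorem 6.* For $v\ne0$, dominated convergence shows that $F_\theta(v)$ is $C^1$ in $(v,\theta)$, with negative $\theta$-derivative. The implicit function theorem shows that $\mathrm M$ is $C^1$ there, and that

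$$\langle\nabla\mathrm M(v),v\rangle=p\,\widetilde{\mathbf E}\mathsf L.$$

Here $\widetilde{\mathbf E}$ denotes expectation under weights proportional to $\psi'(\mathsf L-\mathrm M)$. We show that $\mathrm M$ and $\widetilde{\mathbf E}\mathsf L$ are both comparable to the lower quartile $\ell$ of $\mathsf L$.

*Bounds on $\mathrm M$.* The residual has an even unimodal density, so $\mathsf L$ has a non-increasing density. If $m$ is its median, then $\mathbf P\{\mathsf L>m+x\}\ge\mathbf P\{\mathsf L<m-x\}$ for every $x\ge0$. Since $\psi$ is odd and increasing, $\mathbf E\,\psi(\mathsf L-m)\ge0$. Thus $\mathrm M\ge m\ge\ell$.

For $x\ge0$ and $\theta>0$, we have

$$\psi(x-\theta)\le\psi(\theta/2)\,(4x/\theta-1).$$

This follows from monotonicity and oddness on $[0,\theta/2]$ and $[\theta/2,3\theta/2]$, and from concavity of $\psi$ on the positive half-line when $x\ge3\theta/2$. Taking expectations at $\theta=\mathrm M$ gives

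$$\ell\le\mathrm M\le4\mathbf E\mathsf L.\tag{11}$$

*Bounds on $\widetilde{\mathbf E}\mathsf L$.* The weights are non-increasing in $|\mathsf L-\mathrm M|$. Chebyshev's association inequality therefore gives

$$\widetilde{\mathbf E}\mathsf L\le\mathrm M+\mathbf E|\mathsf L-\mathrm M|\le2\mathrm M+\mathbf E\mathsf L.$$

On $\{\mathsf L\le\mathrm M\}$, the weights are non-decreasing in $\mathsf L$. This event has probability at least $1/2$, so

$$\widetilde{\mathbf E}\mathsf L\ge\widetilde{\mathbf E}[\mathsf L\mid\mathsf L\le\mathrm M]\ge\mathbf E[\mathsf L\mid\mathsf L\le\mathrm M]\ge\ell/2.$$

*Conclusion.* By Lemma 12, there is an absolute constant $C_1\ge1$ such that

$$\mathrm M(v)/C_1\le\langle\nabla\mathrm M(v),v\rangle\le C_1\mathrm M(v)\qquad(v\ne0).$$

In particular, $\mathrm M(tv)\le t^{C_1}\mathrm M(v)$ for $t\ge1$. Put $s=\mathrm M(h')/\mathrm M(h)\in(0,1]$ and $t=s^{-1/C_1}$. Then $\mathrm M(tv_{h'})\le\mathrm M(v_h)$. Theorem 3 and Lemma 11 give

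$$\langle\nabla\mathrm M(h),h-h'\rangle\ge(1-s^{1/C_1})\frac{\mathrm M(h)}{C_1}\ge\frac{\mathrm M(h)-\mathrm M(h')}{C_1^2}.\qquad∎$$

*Proof of Theorem 7.* We proceed in three steps.

*A fixed threshold.* Fix $\theta\in[0,K]$ and $h,h'\in\mathcal H$ with $\delta=F_\theta(h)-F_\theta(h')\ge0$. Write $\mu=\mathbf E\mathsf L(h)$ and $\mu'=\mathbf E\mathsf L(h')$. We have $\psi'\le1$ everywhere, and $\psi'(x-\theta)\ge\lambda$ for $x\in[0,K]$. By (5),

$$\lambda\mu/2\le F_\theta(h)-\psi(-\theta)\le\mu,\qquad\langle\nabla_vF_\theta(v_h),v_h\rangle\ge p\lambda\mu/2.$$

The same bounds hold for $h'$ with $\mu'$. Hence $\delta\le\mu$ and $\mu'\le2\mu/\lambda$.

Choose $t$ with $t^p=1+\delta/\mu'$. Since $\psi'\le1$, we have $F_\theta(tv_{h'})\le F_\theta(v_h)$. Moreover,

$$p(1-1/t)\ge1-t^{-p}=\frac{\delta}{\delta+\mu'}\ge\frac{\lambda\delta}{3\mu}.$$

Theorem 3 and Lemma 11 now give

$$F_\theta(h)-F_\theta(h')\le\frac6{\lambda^2}\langle\nabla F_\theta(h),h-h'\rangle.\tag{12}$$

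*One round.* Let $F^*(\theta)=\min_{\mathcal H}F_\theta$. Condition on the earlier rounds, and let $h'$ attain $F^*(\theta_j)$. Expanding $\|h_{t+1}-h'\|^2$, summing over $t$, and using (6) yields

$$\mathbf E\,\frac1T\sum_t\langle\nabla F_{\theta_j}(h_t),h_t-h'\rangle\le\frac{\Delta\Gamma}{\sqrt T}.$$

By (12),

$$\mathbf E\Big[\frac1T\sum_tF_{\theta_j}(h_t)-F^*(\theta_j)\Big]\le\frac{6\Delta\Gamma}{\lambda^2\sqrt T}.\tag{13}$$

The bracket is non-negative. The difference between $\widehat F_j$ and $T^{-1}\sum_tF_{\theta_j}(h_t)$ is an average of martingale differences, with second moment at most $\Gamma_0^2/T$. Therefore $e_j=|\widehat F_j-F^*(\theta_j)|$ satisfies

$$\mathbf E\,e_j\le\varepsilon:=\frac1{\sqrt T}\Big(\frac{6\Delta\Gamma}{\lambda^2}+\Gamma_0\Big).$$

*Bisection.* By (5) and (11), every M-location on $\mathcal H$ lies in $[0,K]$. Markov's inequality gives $\mathbf P\{\mathsf L\le K\}\ge3/4$. Hence each map $\theta\mapsto F_\theta(h)$ has slopes in $[-1,-\lambda/2]$ on $[0,K]$. The same holds for $F^*$, whose zero is $\mathrm M^*=\min_{\mathcal H}\mathrm M$.

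If $\widehat F_j\le0$, then $\mathrm M^*\le\theta_j+2e_j/\lambda$. Otherwise $\mathrm M^*\ge\theta_j-2e_j/\lambda$. It follows that

$$|\theta_J-\mathrm M^*|\le K2^{-J}+\frac2\lambda\sum_{j<J}e_j.$$

Using the slope bounds once more,

$$\frac\lambda2\big(\mathrm M(\widehat h)-\mathrm M^*\big)\le F_{\mathrm M^*}(\widehat h)-F^*(\mathrm M^*)\le F_{\theta_J}(\widehat h)-F^*(\theta_J)+|\theta_J-\mathrm M^*|.$$

By (13), the right side has expectation at most $\varepsilon+K2^{-J}+2(J-1)\varepsilon/\lambda$. Since $\lambda\le1$, the stated bound follows. ∎

## C Additional technical facts

For $\kappa\in\{0,-1/3\}$, a probability measure on a segment is *$\kappa$-affine* if its density is $e^\ell$ (for $\kappa=0$) or $\ell^{-4}$ with $\ell>0$ (for $\kappa=-1/3$), where $\ell$ is affine. The following is a special case of [12, Theorems 1 and 2].

**Lemma 10 (Localization).** *Let $D\subset\mathbb R^2$ be compact and convex, let $g,G:D\to\mathbb R$ be continuous, and let $\kappa\in\{0,-1/3\}$. Consider the $\kappa$-concave probability measures $\nu$ on $D$ with $\int g\,d\nu\ge0$, and assume that one exists. The minimum of $\int G\,d\nu$ over these measures is attained either by a point mass at which $g\ge0$, or by a $\kappa$-affine measure on a segment with $\int g\,d\nu=0$.*

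**Lemma 11 (Radial inequality).** *Let $\Phi$ be quasi-convex and differentiable at $v$. If $t>0$ and $\Phi(tv')\le\Phi(v)$, then*

$$\langle\nabla\Phi(v),v-v'\rangle\ge(1-1/t)\langle\nabla\Phi(v),v\rangle.$$

*For $v=v_h$ and $v'=v_{h'}$, the left side equals $\langle\nabla_h\Phi,h-h'\rangle$.*

*Proof.* Quasi-convexity gives $\langle\nabla\Phi(v),tv'-v\rangle\le0$. Divide by $t$ and rearrange. The last statement is the chain rule. ∎

**Lemma 12 (Tails).** *Let $r$ be a non-degenerate regular real random variable, and let $\mathsf L=|r|^p/p$ with $p\in\{1,2\}$. Let $\ell$ be the lower quartile of $\mathsf L$. For an absolute constant $C_0$ and every $K\ge\ell$,*

$$\tfrac34\ell\le\mathbf E\mathsf L\le C_0\ell,\qquad\mathbf E[\mathsf L\,\mathbf 1\{\mathsf L>K\}]\le C_0\ell\sqrt{\ell/K}.$$

*Proof.* Let $G(t)=\mathbf P\{r>t\}$, and let $\xi$ be the lower quartile of $|r|$. Then $G(0)=1/2$ and $G(\xi)=3/8$. Applying $(-1/3)$-concavity to half-lines shows that $G^{-1/3}$ is convex. For $t\ge\xi$, this gives

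$$G(t)^{-1/3}\ge\big((8/3)^{1/3}-2^{1/3}\big)\frac t\xi\ge\frac t{8\xi}.$$

Thus $\mathbf P\{|r|>t\}\le2(8\xi/t)^3$. Integrating this tail bound gives both upper bounds. The lower bound follows from $\mathbf P\{\mathsf L\ge\ell\}=3/4$. ∎
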